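\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cC{\mathcal{C}}
\newcommand\cA{\mathcal{A}}
\newcommand\vb{\mathbf{b}}
\newcommand\vc{\mathbf{c}}
\newcommand\vd{\mathbf{d}}
\newcommand\ve{\mathbf{e}}
\newcommand\vf{\mathbf{f}}
\newcommand\vg{\mathbf{g}}
\newcommand\vh{\mathbf{h}}
\newcommand\vp{\mathbf{p}}
\newcommand\vs{\mathbf{s}}
\newcommand\vu{\mathbf{u}}
\newcommand\vx{\mathbf{x}}
\newcommand\vz{\mathbf{z}}
\newcommand\vX{\mathbf{X}}
\newcommand\zerov{\mathbf{0}}
\newcommand\predy{\hat{\mathbf{y}}}
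\newcommand\KL{\mathrm{KL}}
\newcommand\TV{\mathrm{TV}}
\newcommand\spr{\mathrm{sp}}

\title{Sharp Online Boosting Bounds for Multi-label Ranking under Every Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weak learners and examples online boosting needs for multi-label ranking under the weak learning condition of Jung and Tewari. Our boosters compute each learner's costs from the predictions of all the other learners. The first booster keeps the asymptotic error of OnlineBMR, needs no convexity, and has an excess loss that does not grow with the number of learners for ranking losses. For the rank loss it is optimal up to universal constants, including the dependence on the numbers of labels and of relevant labels. The second booster is trained without knowing the loss. For every loss on a finite set of predictions, it attains the optimal asymptotic trade-off between learners and examples, with the exact leading constant.
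\end{abstract}

\section{INTRODUCTION}

In \textit{multi-label ranking} (MLR), a learner orders $k$ labels and is penalized for placing irrelevant labels above relevant ones. Many penalties are in use, such as the rank loss, precision at the top, and discounted cumulative gain. One would therefore like a theory that covers all of them and remains accurate when $k$ is large.

\textit{Online boosting} builds an accurate sequential predictor from $N$ weak learners. Each of these beats random guessing by an \textit{edge} $\gamma$, up to an \textit{excess loss} $S$. Following \citet{chen2012}, \citet{bkl2015} gave an online version of boost-by-majority \citep{freund1995,schapire2001} for binary labels, and \citet{jgt2017} treated multi-class problems. The work closest to ours is that of \citet{jt2018}, who introduced OnlineBMR for MLR. Its rank loss over $T$ rounds is at most
\begin{equation}\label{eq:old}
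e^{-\gamma^2N/2}\,T+O(\sqrt N S)
\qquad\text{or}\qquad
(N+1)e^{-\gamma^2N/2}\,T+2NS,
\end{equation}
for single-label and general weak learners respectively. Their lower bound matches the first expression up to logarithmic factors when $k$ is a constant. They also prove a general loss bound, but give no lower bound for other losses.

Later work has taken other directions. \citet{foster2018} improved the sample complexity of boosters that do not know the edge, and remarked that their method extends to MLR. \citet{raman2019} studied partial feedback, with the second expression in (\ref{eq:old}) as the benchmark. \citet{brukhim2020} considered agnostic weak learners, and \citet{noarov2026} boosted a single binary learner in a stronger oracle model.

In this paper, we sharpen the general loss bound of OnlineBMR and prove matching lower bounds. Table \ref{table:rates} shows the outcome for the rank loss. Our main result concerns an arbitrary loss $L$. With $N\sim\frac1R\ln\frac1\epsilon$ learners, the number of examples that is necessary and sufficient for average loss $\epsilon$ is
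\[
(1+o(1))\,\kappa_R(L)\,S/\epsilon,
\]
where $\kappa_R(L)$ is the value of a finite-dimensional problem. Corollary \ref{cor:exact} gives the precise conditions. A single training procedure attains this for all losses at once.

After fixing the model, we present the first booster and its finite-sample bounds (Section \ref{sec:loo}). We then use it as a component of the second booster (Section \ref{sec:uni}).

\begin{table}[h]
\centering
\caption{Resources for Average Rank Loss $\epsilon$ with $m$ Relevant Labels. The constants in the last row are universal.}\label{table:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & learners & examples\\
\midrule
OnlineBMR, single-label learners & $O(\frac1{\gamma^2}\ln\frac1\epsilon)$ & $O_k\big(\frac{S}{\epsilon\gamma}\sqrt{\ln(1/\epsilon)}\big)$\\[3pt]
OnlineBMR, general learners & $O(\frac1{\gamma^2}\ln\frac1{\gamma\epsilon})$ & $O(\frac{S}{\epsilon\gamma^2}\ln\frac1{\gamma\epsilon})$\\[3pt]
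this paper, general learners & $\Theta\big((\frac1\gamma+\frac1{k\gamma^2})\ln\frac1\epsilon\big)$ & $\Theta\big(\frac{S}{\epsilon\gamma\min\{m,k-m\}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

In round $t$ an adversary picks an instance $\vx_t$ and a set $Y_t$ of relevant labels from a known family $\cY$ of nonempty proper subsets of $[k]$. The family of all sets of size $m$ is $\cY_m$. When a set $Y$ is understood, we write $m=|Y|$ and $n=k-m$, and we let $l$ range over $Y$ and $r$ over its complement. The simplex over $[k]$ is $\Delta$, with vertices $\ve_j$.

\subsection{Weak Learners and Cost Vectors}

The \textit{baseline} $\vu=\vu^Y_\gamma\in\Delta$ has $\vu[r]=a$ and $\vu[l]=a+\gamma$, where $a=(1-\gamma m)/k$. Its existence requires $\gamma|Y|\le1$, which we assume for all $Y\in\cY$. A weak learner predicts $\vh_t\in\Delta$ and then receives a cost vector from
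\[
\cC^{Y}:=\{\vc\in\mathbb R^k : 0\le \vc[r]-\vc[l]\le1\text{ for all }l,r\},\qquad Y=Y_t.
\]
Up to a constant added to all entries, which has no effect, these are the importance-weighted cost vectors of \citet{jt2018}. The \textit{spread} of a vector is $\spr(\vc):=\max_j\vc[j]-\min_j\vc[j]$.

\begin{definition}{\bf(OnlineWLC; \citealp{jt2018})}
A learner and an adversary satisfy OnlineWLC$(\delta,\gamma,S)$ if, for each $T$, the inequality $\sum_{t\le T}\vc_t\cdot(\vh_t-\vu^{Y_t}_\gamma)\le S$ holds with probability at least $1-\delta$.
\end{definition}

All our upper bounds assume that each of the $N$ learners meets this condition on the costs it receives. We measure how far $\vp\in\Delta$ falls short of the baseline by its \textit{deficit}
\begin{equation}\label{eq:deficit}
D^Y(\vp):=\max_{\vc\in\cC^Y}\vc\cdot(\vp-\vu)
=\max\Big\{\sum_l(\vu[l]-\vp[l])_+,\ \sum_r(\vp[r]-\vu[r])_+\Big\}.
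\end{equation}
For the equality, shift $\vc$ so that $\vc[l]\in[-\lambda,0]$ and $\vc[r]\in[0,1-\lambda]$, maximize each entry, and then maximize over $\lambda\in[0,1]$. The deficit lies in $[0,1]$ and is $1$-Lipschitz in total variation. The uniform distribution has deficit $\gamma mn/k$. Two quantities will govern the rank loss:
\[
\Gamma:=\min_{Y\in\cY}\frac{\gamma|Y|(k-|Y|)}{k}\ \ge\frac\gamma2,
\qquad
N_*:=\frac1\gamma+\frac1{k\gamma^2}.
\]

\subsection{Online Boosting Schema}

Our upper and lower bounds both refer to boosters of the form in Algorithm \ref{alg:schema}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Show $\vx_t$ to the learners and collect $\vh^1_t,\dots,\vh^N_t$
\STATE Output a possibly random prediction $\predy_t$, and observe $Y_t$
\STATE For each $i$, send learner $i$ a cost $\vc^i_t\in\cC^{Y_t}$, computed from the past, $(\vx_t,Y_t)$, $(\vh^j_t)_{j\ne i}$ and independent coins
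\ENDFOR
\end{algorithmic}
\caption{Boosting Protocol}\label{alg:schema}
\end{algorithm}

As in \citet{jt2018}, costs are formed after all predictions have been made. A learner's cost may not depend on its own current prediction, a restriction that their lower bound also uses. OnlineBMR consults only the learners $j<i$, whereas we consult all $j\ne i$. If the learners use independent private coins, each still faces an ordinary adaptive sequence of costs. This is the setting in which \citet{bkl2015} and \citet{jgt2017} state their conditions.

We write $\ell_t$ for the loss $L^{Y_t}(\predy_t)$ averaged over the booster's coins in round $t$. For losses in $[0,1]$ and $\eta\in(0,1]$, the realized total is at most $(1+\eta)\sum_t\ell_t+\frac1\eta\ln\frac1\delta$ with probability $1-\delta$. This follows from the conditional bound $\E e^{\eta L}\le e^{\eta(1+\eta)\ell_t}$ and Markov's inequality.

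\section{ALGORITHMS WITH SHARP LOSS BOUNDS}

We first let the booster know the loss and prove bounds for every $N$. We then withhold the loss during training and let $N$ grow.

\subsection{Leave-one-out Algorithm}\label{sec:loo}

Call a loss $L^Y(\vs)$ on score vectors \textit{proper} if $L^Y(\vs+\ve_l)\le L^Y(\vs+\ve_r)$ always holds. This is implied by the coordinatewise monotonicity that \citet{jt2018} require. Their potentials are $\phi^d_Y(\vs):=\E L^Y(\vs+\vX^d)$, where $\vX^d$ counts $d$ independent draws from $\vu$. OnlineBMR gives learner $i$ a multiple of the vector
\begin{equation}\label{eq:bmrcost}
\big(\phi_Y^{N-i}(\vs+\ve_j)\big)_{j\in[k]},\qquad \vs=\vh^1+\dots+\vh^{i-1}.
\end{equation}
Let $w^i$ be the worst-case spread of this vector. Their Theorem 2 says the following. If $L$ is coordinatewise monotone, and either $L$ is convex or all weak predictions are vertices of $\Delta$, then with probability $1-N\delta$
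\begin{equation}\label{eq:bmr}
\sum_tL^{Y_t}\Big(\sum_i\vh^i_t\Big)\le\sum_t\phi^N_{Y_t}(\zerov)+S\sum_iw^i .
\end{equation}
They state it with the largest realized spread. We use the worst case, as their explicit bounds do, because costs have to be normalized in advance.

\paragraph{Cost Vectors} In (\ref{eq:bmr}) each learner is charged for its own worst state. We avoid this by averaging over the order of the learners before taking the worst case. Draw independent \textit{votes} $v^i\sim\vh^i$ and put
\[
F(\vh^1,\dots,\vh^N):=\E L^Y\Big(\sum_i\ve_{v^i}\Big).
\]
With $\vh^i(\tau):=(1-\tau)\vh^i+\tau\vu$, define
\begin{equation}\label{eq:g}
\vg^i[j]:=\int_0^1F\big(\vh^1(\tau),\dots,\vh^{i-1}(\tau),\ve_j,\vh^{i+1}(\tau),\dots,\vh^N(\tau)\big)\,d\tau .
\end{equation}
This vector does not depend on $\vh^i$, and properness gives $\vg^i[l]\le\vg^i[r]$. Let $K:=N\max\spr(\vg^i)$, where the maximum is over $i$, $Y\in\cY$ and all weak predictions.

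The integral is the one by which \citet{owen1972} expresses the Shapley value. It also solves a Stein equation for the multinomial law, in the manner of \citet{barbour1988}. Stein's method has been applied to online linear optimization by \citet{zhang2026}.

\paragraph{Algorithm Details} LooBMR (leave-one-out BMR) draws the votes and predicts $\predy_t=\sum_i\ve_{v^i_t}$. It then sends the costs $\vc^i_t=N\vg^i_t/K$, or zero if $K=0$.

\begin{theorem}{\bf(LooBMR, General Loss Bound)}\label{thm:loo}
For every proper loss, all weak learners, and all $N$ and $T$, LooBMR satisfies with probability $1-N\delta$
\begin{equation}\label{eq:loo}
\sum_{t=1}^T\ell_t\le\sum_{t=1}^T\phi^N_{Y_t}(\zerov)+KS,
\qquad\text{and}\qquad K\le\sum_{i=1}^Nw^i.
\end{equation}
If $L$ has values in $[0,1]$ and depends on $\vs$ only through the signs of the differences $\vs[l]-\vs[r]$, then also $K\le Ck/\gamma$ for a universal constant $C$.
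\end{theorem}

\begin{proof}
The function $F$ is multilinear and $F(\vu,\dots,\vu)=\phi_Y^N(\zerov)$. Integrating the derivative of $F(\vh^1(\tau),\dots,\vh^N(\tau))$ over $[0,1]$ gives
\begin{equation}\label{eq:identity}
F(\vh^1,\dots,\vh^N)-\phi^N_Y(\zerov)=\sum_i\vg^i\cdot(\vh^i-\vu).
\end{equation}
Sum this over $t$. By OnlineWLC and a union bound, each learner contributes at most $KS/N$. This proves the first inequality.

By multilinearity, $\vg^i$ is an average of its values at vertex predictions, so it suffices to bound the spread at vertices. There, (\ref{eq:g}) keeps each of the other $N-1$ votes with probability $1-\tau$ and redraws the rest from $\vu$. After integrating over $\tau$, the number $q$ of kept votes is uniform on $\{0,\dots,N-1\}$. Given the kept votes, we obtain the vector (\ref{eq:bmrcost}) for position $q+1$. Hence $\spr(\vg^i)\le\frac1N\sum_qw^{q+1}$.

The last claim is Lemma \ref{lem:K}(a) in Appendix \ref{app:specific}.
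\end{proof}

Wherever (\ref{eq:bmr}) applies, LooBMR needs no randomization. The votes of single-label learners are their predictions. For convex $L$ one may predict $\sum_i\vh^i_t$, by Jensen's inequality.

We now specialize to the \textit{rank loss}
\[
L^Y_{\rm rnk}(\vs):=\frac1{mn}\sum_{l,r}\Big[\ind(\vs[l]<\vs[r])+\tfrac12\ind(\vs[l]=\vs[r])\Big].
\]
Part (b) below gives up a constant factor in the exponent in exchange for the best coefficient of $S$. It uses only costs of the sequential form (\ref{eq:bmrcost}). Its rounding step is a ranking analogue of the clipped randomized vote of \citet{brukhim2020}.

\begin{corollary}{\bf(Rank Loss Bounds)}\label{cor:rank}
For general weak learners and all $N,T$, each of the following holds with probability $1-N\delta$.

(a) For a universal constant $C$, LooBMR satisfies
\[
\sum_t\ell_t\le\sum_t\phi^N_{Y_t}(\zerov)+\frac{CS}{\Gamma}\le\frac12e^{-N/(4N_*)}\,T+\frac{CS}{\Gamma}.
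\]

(b) Let $\eta\in(0,\frac12]$ and $\Lambda=\eta^2N/(8N_*)$. OnlineBMR, run on a rescaled hinge loss and followed by random rounding, satisfies
\[
\sum_t\ell_t\le\frac{e^{-\Lambda}}{4\Lambda}\,T+\frac{S}{2(1-\eta)\Gamma}.
\]
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm:loo} and Lemmas \ref{lem:phi} and \ref{lem:K}(a).

For (b), let $b=(1-\eta)\gamma N$ and run OnlineBMR on the convex monotone loss
\[
\Psi^Y(\vs):=\frac1{2mn}\sum_{l,r}\Big(1-\frac{\vs[l]-\vs[r]}b\Big)_+ .
\]
Given $\vs=\sum_i\vh^i_t$, predict $\predy_t[j]=\lfloor\vs[j]/b+U\rfloor$, with one uniform $U\in[0,1]$ shared by all labels. A pair with $d=(\vs[l]-\vs[r])/b$ becomes tied with probability $(1-|d|)_+$ and otherwise keeps its order. Its expected penalty is therefore $\min\{1,\frac12(1-d)_+\}$, and so $\ell_t\le\Psi^{Y_t}(\vs)$.

We apply (\ref{eq:bmr}) to $\Psi$. Since $\Psi^Y(\vs+\ve_r)-\Psi^Y(\vs+\ve_l)\le k/(2mnb)$, we have $\sum_iw^i\le1/(2(1-\eta)\Gamma)$. For the potential, let $Z=\vX^N[l]-\vX^N[r]$, $\bar a=\gamma+1/k$ and $\theta=\eta\gamma/(4\bar a)\le1$. Each of the $N$ increments of $Z$ has mean $\gamma$ and second moment at most $2\bar a$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get
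\[
\E e^{\theta(b-Z)}\le\exp(-N\eta\gamma\theta+2N\bar a\theta^2)=e^{-\Lambda}.
\]
Finally $x_+\le e^{\theta x}/\theta$ and $\theta b\ge2\Lambda$, so $\E\Psi^Y(\vX^N)=\frac1{2b}\E(b-Z)_+\le e^{-\Lambda}/(4\Lambda)$.
\end{proof}

\paragraph{Matching Lower Bounds} We use the two-phase construction of \citet{bkl2015} and \citet{jt2018}. A finer concentration estimate avoids any loss in $k$ and $m$.

\begin{theorem}\label{thm:ranklower}
Let $\cY=\cY_m$, $\eta\in(0,1)$, $\gamma'=(1+\eta)\gamma\le1/m$ and $S\ge2\ln(1/\delta)/(\eta^2\Gamma)$. Put $T_0=\lfloor(1-\eta)S/\Gamma\rfloor$. There are an adversary and single-label learners satisfying OnlineWLC$(\delta,\gamma,S)$ against which every booster has expected rank loss at least
\[
\tfrac12\min\{T,T_0\}+(T-T_0)_+\,\phi',
\]
where $\phi'$ is the potential $\phi_Y^N(\zerov)$ of the rank loss for the edge $\gamma'$.
\end{theorem}

The proof is in Appendix \ref{app:lower}.

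\begin{remark}
Take $\eta=\frac12$, $\gamma\le\frac1{3m}$, $\delta\le\frac12$ and $\epsilon\le\frac18$. Lemma \ref{lem:phi} gives $\phi'\ge\frac14e^{-18N/N_*}$. Average loss $\epsilon$ thus requires $N=\Omega(N_*\ln\frac1\epsilon)$ and $T=\Omega(S/(\epsilon\Gamma))$. Either part of Corollary \ref{cor:rank} attains both, which gives the last row of Table \ref{table:rates}. Letting $\eta\to0$ with $S$ large shows that neither the term $\sum_t\phi^N_{Y_t}(\zerov)$ in (a) nor the coefficient $1/(2\Gamma)$ in (b) can be reduced.
\end{remark}

\subsection{Universal Algorithm}\label{sec:uni}

In this section $k$, $\gamma$ and $\cY$ are fixed, with $\gamma|Y|<1$ for all $Y\in\cY$. A loss is any function $L:\cY\times\cA\to[0,\infty)$, where $\cA$ is a finite set of predictions, such as rankings or label sets. We assume no monotonicity, symmetry or decomposability.

The loss will enter only through a final decoding step. Separating training from the loss is the idea behind omnipredictors \citep{gopalan2022}. Comparing a randomized decoder with a surrogate is also familiar from online structured prediction \citep{sakaue2024}. Our task is to find a surrogate that the booster can control and that loses nothing for any $L$.

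\paragraph{Surrogate Loss} A misleading vote distribution $\vp$ can arise in two ways. The learners can spend $D^Y(\vp)$ of their excess loss to produce it. Alternatively, learners with no deficit can produce it by chance, with probability about $e^{-NI^Y(\vp)}$, where
\[
I^Y(\vp):=\min\{\KL(\vp\,\|\,\vz):\vz\in\Delta,\ D^Y(\vz)=0\}.
\]
At accuracy $e^{-NR}$, the second way makes $\vp$ free of charge when $I^Y(\vp)<R$. This motivates the following definition.

\begin{definition}\label{def:kappa}
For $R\ge0$, let $D^Y_R(\vp):=D^Y(\vp)\ind(I^Y(\vp)\ge R)$. Let $\kappa_R(L)$ be the least $\kappa\ge0$ such that every $\vp\in\Delta$ admits a distribution $Q_\vp$ on $\cA$ with
\begin{equation}\label{eq:decoder}
\E_{\predy\sim Q_\vp}L^Y(\predy)\le\kappa\,D_R^Y(\vp)\qquad\text{for all }Y\in\cY .
\end{equation}
If there is no such $\kappa$, let $\kappa_R(L)=\infty$.
\end{definition}

The least value exists by compactness, and it is nondecreasing in $R$. For a given $\vp$, finding the \textit{decoder} $Q_\vp$ is a linear feasibility problem.

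\paragraph{Cost Vectors} The next lemma supplies costs that control $D_R$ at an almost unit price.

\begin{lemma}\label{lem:field}
Let $R>0$ and $0<\eta<\min\{R,1\}$. There is $N_0$ such that the following holds for $N\ge N_0$ and $Y\in\cY$. To every vote sequence $v^1,\dots,v^N$, with empirical distribution $\hat\vp$, one can assign vectors $\vd^i\in\cC^Y$ such that $\vd^i$ does not depend on $v^i$ and
\begin{equation}\label{eq:field}
\frac{1+\eta}N\sum_i\vd^i\cdot(\ve_{v^i}-\vu)\ \ge\ (1-\eta)D^Y_R(\hat\vp)-e^{-N(R-\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
As $\cY$ is finite, we fix $Y$ and drop it from the notation. The function $I$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set. Mixing $\vz$ with $\vu$ shows that it is also the infimum over $\vz$ of full support. It is thus an infimum of continuous functions, and hence $I$ is continuous.

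\textit{Step 1: a Lipschitz near-maximizer.} The sets $A=\{I\ge R\}$ and $A'=\{I\le R-\eta/2\}$ are compact and disjoint. If $A$ is empty, take $\vd^i=\zerov$. Otherwise $d_0:=\min_AD$ is positive, because $D=0$ implies $I=0$. Choose a Lipschitz function $\chi:\Delta\to[0,1]$ that equals $1$ on $A$ and vanishes on a neighborhood of $A'$.

Let $\nu=2\eta d_0/k$, and let $\vb(\vp)$ be the Euclidean projection of $(\vp-\vu)/\nu$ onto $\cC^Y$. This map is Lipschitz, and $\vb(\vp)$ maximizes $\vc\cdot(\vp-\vu)-\frac\nu2\|\vc\|_2^2$ over $\cC^Y$. Comparing it with $\zerov$, and with a maximizer in (\ref{eq:deficit}) that lies in $[0,1]^k$, gives
\[
\vb(\vp)\cdot(\vp-\vu)\ge\max\{0,D(\vp)-\eta d_0\}.
\]
So $\vf:=\chi\vb$ is a Lipschitz map into $\cC^Y$ with $\vf(\vp)\cdot(\vp-\vu)\ge(1-\eta)D_R(\vp)$.

\textit{Step 2: leaving one vote out.} Let $\hat\vp^{-i}$ be the empirical distribution of the votes other than $v^i$, so that $\|\hat\vp^{-i}-\hat\vp\|_1\le2/N$. For a count vector $\vs$ of $N$ votes, let $J(\vs):=\ind(\vs/N\notin A')$. There is a constant $B$, independent of $N$, such that for large $N$
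\begin{equation}\label{eq:step2}
\frac1N\sum_i\vf(\hat\vp^{-i})\cdot(\ve_{v^i}-\vu)\ \ge\ \vf(\hat\vp)\cdot(\hat\vp-\vu)-\frac BNJ(N\hat\vp).
\end{equation}
When $J=1$, this is the Lipschitz property. When $J=0$, every value of $\vf$ in (\ref{eq:step2}) is zero.

\textit{Step 3: cancelling the error.} We treat $J$ as a loss and apply the leave-one-out costs to it. First we check that $J$ is proper. Let $\vs$ count $N-1$ votes, and consider the channel that turns $r$ into $l$ with probability $1/(\vs[r]+1)$ and changes nothing else. It maps $(\vs+\ve_r)/N$ to $(\vs+\ve_l)/N$, and it maps $\{D=0\}$ into itself. By data processing it cannot increase $I$, so $J(\vs+\ve_l)\le J(\vs+\ve_r)$.

Let $\vg^i$ be the vectors (\ref{eq:g}) for the loss $J$ and the predictions $\ve_{v^1},\dots,\ve_{v^N}$. By (\ref{eq:identity}),
\begin{equation}\label{eq:step3}
\frac1N\sum_iB\vg^i\cdot(\ve_{v^i}-\vu)=\frac BN\big(J(N\hat\vp)-\E J(\vX^N)\big).
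\end{equation}
There are at most $(N+1)^k$ empirical distributions $\vp$, and under $\vu$ each has probability at most $e^{-N\KL(\vp\|\vu)}$ \citep[Section 11.1]{cover2006}. Since $I\le\KL(\cdot\|\vu)$, for large $N$ we get
\[
\frac BN\E J(\vX^N)\le B(N+1)^ke^{-N(R-\eta/2)}\le e^{-N(R-\eta)} .
\]
By Lemma \ref{lem:K}(b), $B\,\spr(\vg^i)\le B\sqrt{2/(aN)}\le\eta$ for large $N$. Therefore
\[
\vd^i:=\frac{\vf(\hat\vp^{-i})+B\vg^i}{1+\eta}
\]
belongs to $\cC^Y$, and it does not depend on $v^i$. Adding (\ref{eq:step2}) and (\ref{eq:step3}) proves (\ref{eq:field}).
\end{proof}

\paragraph{Algorithm Details} UniBMR (universal BMR) has parameters $R$ and $\eta$. It draws independent votes $v^i_t\sim\vh^i_t$, forms their empirical distribution $\hat\vp_t$, and predicts $\predy_t\sim Q_{\hat\vp_t}$. It then sends $\vc^i_t=\E\vd^i$, where the expectation is over independent votes $v^j\sim\vh^j_t$ for $j\ne i$. These costs do not involve $L$, $S$ or $T$.

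\begin{theorem}{\bf(UniBMR, Bound for All Losses)}\label{thm:uni}
Let $R>0$, $0<\eta<\min\{R,1\}$ and $N\ge N_0(k,\gamma,\cY,R,\eta)$. For any $T$ and $S$, with probability $1-N\delta$, the following holds simultaneously for all losses with $\kappa_R(L)<\infty$, each evaluated with its own decoder:
\[
\sum_{t=1}^T\ell_t\le\frac{1+\eta}{1-\eta}\,\kappa_R(L)\,\big(S+e^{-N(R-\eta)}T\big).
\]
\end{theorem}

\begin{proof}
Given the weak predictions, $\vd^i$ is independent of $v^i_t$. The expectation of $\vd^i\cdot(\ve_{v^i_t}-\vu)$ over the votes is therefore $\vc^i_t\cdot(\vh^i_t-\vu)$. Take this expectation in (\ref{eq:field}), sum over $t$, and apply OnlineWLC to all learners. With probability $1-N\delta$,
\[
(1-\eta)\sum_t\E D_R^{Y_t}(\hat\vp_t)\le(1+\eta)S+e^{-N(R-\eta)}T .
\]
This event does not refer to the loss. The claim now follows from (\ref{eq:decoder}).
\end{proof}

\paragraph{Matching Lower Bounds} No booster has a smaller coefficient, even if it is designed for one particular loss.

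\begin{theorem}\label{thm:unilower}
Fix a loss $L$, a rate $R\ge0$ and $0\le\kappa<\kappa_R(L)$. Consider any sequence of parameters with
\[
N\to\infty,\qquad \frac ST\to0,\qquad \frac S{\ln(2/\delta)}\to\infty,\qquad\frac1N\ln\frac TS\to R.
\]
Eventually there are an adversary and single-label learners satisfying OnlineWLC$(\delta,\gamma,S)$ against which every booster has $\sum_{t\le T}\ell_t\ge\kappa S$ with probability $1-o(1)$.
\end{theorem}

The construction takes a point $\vp$ at which (\ref{eq:decoder}) fails. For sets $Y$ with $I^Y(\vp)\ge R$, the learners pay to vote from $\vp$ on a few random rounds. For the other sets, chance produces similar votes at least as often. Appendix \ref{app:lower} has the full proof.

\begin{corollary}{\bf(Exact Sample Complexity)}\label{cor:exact}
Let $\epsilon\to0$ and $N\to\infty$ with $\frac1N\ln\frac1\epsilon\to R\ge0$, $N\delta\to0$ and $S/\ln(1/\delta)\to\infty$. Suppose that $R'\mapsto\kappa_{R'}(L)$ is right-continuous at $R$. This holds at $R=0$ and at all but countably many other $R$. Let $T=\lceil cS/\epsilon\rceil$ for a constant $c>0$. Then average loss at most $\epsilon$ can be guaranteed with probability $1-o(1)$ if $c>\kappa_R(L)$, and it cannot if $c<\kappa_R(L)$.
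\end{corollary}

\begin{proof}
If $c>\kappa_R(L)$, pick $R'>R$ and a small $\eta<R'-R$ with $\frac{1+\eta}{1-\eta}\kappa_{R'}(L)<c$. Then $e^{-N(R'-\eta)}T=o(S)$, and Theorem \ref{thm:uni} applies with rate $R'$. If $c<\kappa_R(L)$, use Theorem \ref{thm:unilower} with $c<\kappa<\kappa_R(L)$. A monotone function has countably many discontinuities, and continuity at $0$ is Lemma \ref{lem:zero}.
\end{proof}

\paragraph{Explicit Constants} The case $R=0$ corresponds to $N\gg\ln\frac1\epsilon$. Table \ref{table:kappa} lists $\kappa_0$ for common losses, and Appendix \ref{app:kappa} derives the entries. A \textit{positional loss} with weights $\alpha_1\ge\dots\ge\alpha_k$ charges $\sum_{j\le m}\alpha_j-\sum_l\alpha_{\mathrm{position}(l)}$. This class includes the loss in discounted cumulative gain. We write $\alpha_{\rm top}$ and $\alpha_{\rm bot}$ for the means of the first $m$ and the last $n$ weights. One decoder attains every entry of the table, so a single sequence of rankings is asymptotically optimal for all these losses.

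\begin{table}[h]
\centering
\caption{Optimal Constants for $\cY=\cY_m$}\label{table:kappa}
\medskip
\begin{tabular}{lc}
\toprule
loss & $\kappa_0(L)$\\
\midrule
positional loss & $(\alpha_{\rm top}-\alpha_{\rm bot})/\gamma$\\
rank loss & $k/(2\gamma mn)$\\
one minus precision at $j\le m$ & $1/(\gamma m)$\\
indicator that some pair is misordered & $1/\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with LooBMR} Using fewer learners has a real price in examples. Consider the rank loss on $\cY_m$, and let $R_*=-\ln\big(1-(\sqrt{a+\gamma}-\sqrt a)^2\big)$. Lemma \ref{lem:rankR} shows that $\frac1{2\Gamma}\le\kappa_R\le\frac1\Gamma$ for $R\le R_*$, and that $\kappa_R=\infty$ for $R>R_*$. For $k=2$ the constant sweeps this whole interval.

UniBMR follows this curve, but its guarantee is asymptotic. We have not estimated $N_0$, and we do not claim that its costs are efficiently computable for large $k$. LooBMR has a guarantee for every $N$ and $k$. For the rank loss, the vectors (\ref{eq:g}) can be computed in time polynomial in $N$ and $k$, since each pair of labels contributes a convolution of $N-1$ three-point laws whose entries are linear in $\tau$.

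\section{CONCLUSION}

Letting each learner's cost depend on all the other learners removes the growth with $N$ from the excess loss of boost-by-majority for ranking losses, at no cost in asymptotic error. For the rank loss we obtained the optimal numbers of learners and examples, up to universal constants, in terms of $k$, $m$, $\gamma$, $S$ and $\epsilon$. For an arbitrary loss we obtained the exact asymptotic trade-off between the two resources, and showed that knowing the loss during training does not improve it.

Both algorithms take the edge as an input. It remains open whether the constants $\kappa_R(L)$ can be attained without knowing it, and whether they can be attained in time polynomial in $k$.

\appendix

\section{SPECIFIC BOUNDS FOR LooBMR}\label{app:specific}

Fix $Y$ and a pair $(l,r)$. A vote drawn from $\vu$ changes $\vs[l]-\vs[r]$ by a variable $\xi$, which equals $1$ with probability $a+\gamma$, equals $-1$ with probability $a$, and is $0$ otherwise.

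\begin{lemma}\label{lem:phi}
Let $P$ be the law of $N$ independent draws from $\vu$, and let $P'$ be the same law with $l$ and $r$ exchanged. Put $\rho=(\sqrt{a+\gamma}-\sqrt a)^2$. For the rank loss, $\phi^N_Y(\zerov)=\frac12\sum_v\min\{P(v),P'(v)\}$, and
\[
\tfrac14(1-\rho)^{2N}\le\phi_Y^N(\zerov)\le\tfrac12(1-\rho)^N,
\qquad
\frac1{4N_*}\le\rho\le\min\Big\{\gamma,\frac2{N_*}\Big\}.
\]
\end{lemma}

\begin{proof}
All pairs contribute equally to the potential. Comparing the counts of $l$ and $r$, with a fair coin at ties, is the likelihood ratio test between $P$ and $P'$. This gives the formula. Next, $\sum\sqrt{PP'}=(1-\rho)^N$. The bounds on the potential follow from $\min\{P,P'\}\le\sqrt{PP'}$ and
\[
\Big(\sum\sqrt{PP'}\Big)^2\le\sum\min\{P,P'\}\sum\max\{P,P'\}\le2\sum\min\{P,P'\}.
\]
Finally, $\rho=\gamma^2/(\sqrt{a+\gamma}+\sqrt a)^2$. The denominator lies between $a+\gamma$ and $4(a+\gamma)$, and $\max\{\gamma,\frac1k\}\le a+\gamma\le\gamma+\frac1k$.
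\end{proof}

The main estimate says that two labels are rarely close to a tie while their votes are being redrawn, whatever the original votes were.

\begin{lemma}\label{lem:tie}
Let $z\in\{-1,0,1\}^{N-1}$. Replace each coordinate, independently with probability $\tau$, by a fresh copy of $\xi$, and let $Z_\tau$ be the resulting sum. Then, for a universal constant $C$,
\[
G(z):=\int_0^1\prob(|Z_\tau|\le1)\,d\tau\le\frac C{N\gamma}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ge9$, since $G\le1$. Consider the Markov chain that starts at $z$ and refreshes each coordinate at rate one. At time $s$ its sum has the law of $Z_\tau$ with $\tau=1-e^{-s}$. So $G(z)$ is the expected time that the sum spends in $\{-1,0,1\}$, discounted by $e^{-s}$. By the strong Markov property at the first visit, $G$ attains its maximum at some $z$ with $|\sum_iz_i|\le1$. Fix this $z$. The Markov property at time $\ln2$ bounds the contribution of later times by $G(z)/2$, so
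\begin{equation}\label{eq:half}
G(z)\le2\int_0^{1/2}\prob(|Z_\tau|\le1)\,d\tau .
\end{equation}

Apart from at most four coordinates, $z$ splits into two identical blocks, each made of $y$ pairs $(1,-1)$ and $o$ zeros. The block size $M=2y+o$ is at least $(N-5)/2\ge N/8$. Let $Z'$ and $Z''$ be the block sums after replacement, which are independent and identically distributed. If $|Z_\tau|\le1$, then $|Z'+Z''|\le5$ and $\min\{Z',Z''\}\le2$. Hence
\begin{equation}\label{eq:split}
\prob(|Z_\tau|\le1)\le22\,\prob(Z'\le2)\,\max_d\prob(Z''=d).
\end{equation}
Put $V=y+o(2a+\gamma)$ and $\mu=M\gamma$. Then $V\ge\mu/2$.

For the last factor we use the Kolmogorov--Rogozin inequality \citep{rogozin1961}. For independent integer variables $W_i$ and a universal constant $C_1$,
\[
\max_d\prob\Big(\sum_iW_i=d\Big)\le C_1\Big(\sum_i\big(1-\max_d\prob(W_i=d)\big)\Big)^{-1/2}.
\]
For $\tau\le\frac12$, a most likely value of coordinate $i$ is $z_i$, and its term in the sum is $\tau\prob(\xi\ne z_i)$. A pair $(1,-1)$ contributes at least $\tau$, and a zero contributes $\tau(2a+\gamma)$. Thus $\max_d\prob(Z''=d)\le C_1/\sqrt{\tau V}$.

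For the other factor, $\E Z'=\tau\mu$. Bounding the variance of each coordinate by its mean squared distance from $z_i$ gives $\mathrm{Var}\,Z'\le8\tau V$. Let $\tau_0=8V/\mu^2$. For $\tau\ge\tau_0$ we have $\tau\mu\ge4$, so Chebyshev's inequality gives
\[
\prob(Z'\le2)\le\prob(Z'\le\tau\mu/2)\le4\tau_0/\tau .
\]
Substituting in (\ref{eq:split}) and (\ref{eq:half}),
\[
G(z)\le\frac{44C_1}{\sqrt V}\Big(\int_0^{\tau_0}\tau^{-1/2}d\tau+4\tau_0\int_{\tau_0}^\infty\tau^{-3/2}d\tau\Big)
=\frac{440\sqrt8\,C_1}{\mu}.
\]
Since $\mu\ge N\gamma/8$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:K}
Let $L$ be proper with values in $[0,1]$.

(a) If $L$ depends only on the signs of $\vs[l]-\vs[r]$, then $N\,\spr(\vg^i)\le Ck/\gamma$. For the rank loss, $N\,\spr(\vg^i)\le Ck/(2\gamma mn)$.

(b) If $a>0$, then $N\,\spr(\vg^i)\le\sqrt{2N/a}$.
\end{lemma}

\begin{proof}
(a) It suffices to treat vertex predictions. Let $\vs$ count the other $N-1$ votes after redrawing. The spread is the largest value of $\int_0^1\E[L(\vs+\ve_r)-L(\vs+\ve_l)]\,d\tau$. An extra vote changes the sign of a difference only if that difference is in $\{-1,0,1\}$. Comparing both terms with $L(\vs)$ gives
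\[
L(\vs+\ve_r)-L(\vs+\ve_l)\le\sum_{l'\in Y}\ind(|\vs[l']-\vs[r]|\le1)+\sum_{r'\notin Y}\ind(|\vs[l]-\vs[r']|\le1).
\]
For the rank loss the right side may be divided by $2mn$. Apply Lemma \ref{lem:tie} to each of the $k$ terms.

(b) We have $\prob(\vX^{d-1}+\ve_j=\vs)=\prob(\vX^d=\vs)\,\vs[j]/(d\,\vu[j])$. By Cauchy--Schwarz,
\[
\TV(\vX^{d-1}+\ve_r,\vX^{d-1}+\ve_l)
=\frac12\E\Big|\frac{\vX^d[r]}{d\,\vu[r]}-\frac{\vX^d[l]}{d\,\vu[l]}\Big|
\le\frac12\sqrt{\frac1d\Big(\frac1{\vu[r]}+\frac1{\vu[l]}\Big)}\le\frac1{\sqrt{2ad}}.
\]
This bounds the spread of (\ref{eq:bmrcost}) at position $N-d+1$. Sum over $d\le N$, as in the proof of Theorem \ref{thm:loo}.
\end{proof}

\section{COMPLETE PROOFS OF THEOREMS \ref{thm:ranklower} AND \ref{thm:unilower}}\label{app:lower}

In both constructions the instances tell the booster nothing. In each round, independently of the past, we draw $Y_t$ and a distribution $\vp_t$, and the learners vote independently from $\vp_t$. By line 4 of Algorithm \ref{alg:schema}, a learner's vote is independent of its cost vector given the past and $(Y_t,\vp_t)$. The next lemma therefore applies conditionally in every round.

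\begin{lemma}\label{lem:mgf}
Let $\vc\in\cC^Y$, $v\sim\vp$, $W=\vc\cdot(\ve_v-\vu)$ and $\theta\in(0,1]$.

(a) $\ln\E e^{\theta W}\le\theta D^Y(\vp)+\theta^2/8$.

(b) If $(1-\theta)\vp[l]\ge\vu[l]$ and $(1+\theta)\vp[r]\le\vu[r]$ for all $l,r$, then $\E e^{\theta W}\le1$.
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's lemma together with (\ref{eq:deficit}). For (b), shift $\vc$ so that $-1\le\vc[l]\le0\le\vc[r]\le1$. Since $e^{\theta x}\le1+\theta x+\theta^2|x|$ on $[-1,1]$,
\[
\ln\E e^{\theta\vc[v]}\le\theta\sum_l(1-\theta)\vp[l]\vc[l]+\theta\sum_r(1+\theta)\vp[r]\vc[r]\le\theta\,\vc\cdot\vu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ranklower}]
Draw $Y_t$ uniformly from $\cY_m$. Let $\vp_t$ be uniform for $t\le T_0$, and let $\vp_t=\vu^{Y_t}_{\gamma'}$ afterwards. Put $\theta=\eta\Gamma$. In the second phase,
\[
\vp_t[l]-\vu[l]=\theta/m\ge\theta\vp_t[l],\qquad \vu[r]-\vp_t[r]=\theta/n\ge\theta\vp_t[r],
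\]
so Lemma \ref{lem:mgf}(b) applies. In the first phase, Lemma \ref{lem:mgf}(a) applies with deficit $\Gamma$. By Markov's inequality, for any horizon and with probability $1-\delta$, a learner's total $\sum_tW_t$ is at most
\[
T_0\Big(\Gamma+\frac\theta8\Big)+\frac{\ln(1/\delta)}\theta\le(1-\eta)\Big(1+\frac\eta8\Big)S+\frac\eta2S\le S .
\]
This verifies OnlineWLC.

Now fix two labels. Condition on exactly one of them being relevant, and on the status of all other labels. Ordering the two labels is then a test between two equally likely hypotheses, where a tie counts as a coin flip. In the first phase the test errs with probability $\frac12$. In the second it errs with probability at least $\phi'$, by Lemma \ref{lem:phi}. Exactly $mn$ pairs have one relevant label, so summing over pairs and rounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unilower}]
Since $\kappa<\kappa_R(L)$, there is a $\vp$ for which (\ref{eq:decoder}) has no solution. The minimax theorem gives a distribution $\pi$ on $\cY$ with
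\[
H:=\min_{\predy\in\cA}\E_{Y\sim\pi}L^Y(\predy)>\kappa\bar D,\qquad\text{where }\bar D:=\E_{Y\sim\pi}D^Y_R(\vp).
\]
Call $Y$ \textit{free} if $I^Y(\vp)<R$. For each $Y$ choose $\vz_Y\in\Delta$ with $\vz_Y[l]>\vu[l]$ and $0<\vz_Y[r]<\vu[r]$, such that $\KL(\vp\|\vz_Y)<R$ whenever $Y$ is free. To get such a point, mix the minimizer in the definition of $I^Y(\vp)$ with a small amount of $\vu^Y_{\gamma'}$, where $\gamma<\gamma'<1/|Y|$. Fix $\theta\in(0,\frac12]$ so small that every $\vz_Y$ meets the hypothesis of Lemma \ref{lem:mgf}(b), and that $H>\kappa(\bar D+3\theta)$. Put
\[
\omega:=\frac S{T(\bar D+3\theta)} .
\]
Then $\omega\to0$ and $\frac1N\ln\frac1\omega\to R$.

\textit{Construction.} In each round draw $Y_t\sim\pi$. If $t\le T$ and $Y_t$ is not free, let $\vp_t=\vp$ with probability $\omega$. In all other cases let $\vp_t=\vz_{Y_t}$.

\textit{The weak learning condition.} For $D\in[0,1]$ we have $e^{\theta D+\theta^2/8}-1\le\theta D+2\theta^2$. By Lemma \ref{lem:mgf}, for $t\le T$,
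\[
\E[e^{\theta W_t}\mid\text{past}]\le1+\omega\theta(\bar D+2\theta),
\]
and for $t>T$ the left side is at most $1$. So for any horizon, with probability $1-\delta$,
\[
\sum_tW_t\le\frac{\bar D+2\theta}{\bar D+3\theta}\,S+\frac{\ln(1/\delta)}\theta .
\]
This is eventually at most $S$.

\textit{The loss.} Let $E$ be the set of vote sequences $v$ with $\vz_Y^{\otimes N}(v)\ge\omega\,\vp^{\otimes N}(v)$ for all free $Y$. Under $\vp^{\otimes N}$, the normalized log likelihood ratio $\frac1N\ln(\vp^{\otimes N}/\vz_Y^{\otimes N})$ converges in probability to $\KL(\vp\|\vz_Y)$, which is less than $R$ for free $Y$. Hence $\vp^{\otimes N}(E)\to1$.

For $v\in E$ and every $Y$, free or not, the probability that a round $t\le T$ has label set $Y$ and votes $v$ is at least $\omega\,\pi(Y)\,\vp^{\otimes N}(v)$. Whatever the booster does,
\[
\E[\ell_t\mid\text{past}]\ge\mu:=\omega H\,\vp^{\otimes N}(E).
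\]
Here $T\mu/S\to H/(\bar D+3\theta)>\kappa$, and $T\mu\to\infty$. With $M=\max L$, convexity gives
\[
\E[e^{-\lambda\ell_t/M}\mid\text{past}]\le\exp\big(-(1-e^{-\lambda})\mu/M\big).
\]
Markov's inequality with a small fixed $\lambda>0$ now shows that $\prob(\sum_t\ell_t<\kappa S)\to0$, uniformly over boosters.
\end{proof}

\section{VALUES OF THE OPTIMAL CONSTANT}\label{app:kappa}

\begin{lemma}\label{lem:zero}
For every loss, $\kappa_R(L)\to\kappa_0(L)$ as $R\downarrow0$.
\end{lemma}

\begin{proof}
By monotonicity we may assume $\kappa_0<\infty$. If $D^Y(\vz)=0$, then $Y=\{j:\vz[j]>1/k\}$. By compactness, there is $d_1>0$ such that $D^Y(\vz)\ge d_1$ whenever $D^{Y'}(\vz)=0$ and $Y\ne Y'$. Let $R$ be so small that $\zeta:=\sqrt{R/2}\le d_1/2$.

If $I^Y(\vp)\ge R$ for all $Y$, use the decoder for rate $0$ at $\vp$. Otherwise $I^{Y'}(\vp)<R$ for some $Y'$, and Pinsker's inequality gives $\vz$ with $D^{Y'}(\vz)=0$ and $\TV(\vp,\vz)\le\zeta$. Use the decoder for rate $0$ at $\vz$. It has zero loss on $Y'$. For $Y\ne Y'$,
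\[
D^Y(\vp)\ge D^Y(\vz)-\zeta\ge\max\{\zeta,(1-\zeta/d_1)D^Y(\vz)\}.
\]
Pinsker's inequality also gives $I^Y(\vp)\ge2D^Y(\vp)^2\ge R$, so $D^Y_R(\vp)=D^Y(\vp)$. Therefore $\kappa_R\le\kappa_0/(1-\zeta/d_1)$.
\end{proof}

From now on $\cY=\cY_m$ and $\cA$ is the set of permutations.

\begin{lemma}\label{lem:table}
The values in Table \ref{table:kappa} are correct, and one decoder attains them all.
\end{lemma}

\begin{proof}
Given $\vp$, let $x_j$ be $(\vp[j]-a)/\gamma$ clipped to $[0,1]$. For every $Y$, both $\sum_l(1-x_l)$ and $\sum_rx_r$ are at most $D^Y(\vp)/\gamma$. Adjust $x$ within $[0,1]^k$ to have total $m$, either by only lowering or by only raising coordinates. One of the two sums does not increase, and the two are now equal, so both bounds persist. The adjusted vector is a mixture of indicators of $m$-sets. Draw a set $\hat Y$ from this mixture. Then $\E|\hat Y\setminus Y|\le D^Y(\vp)/\gamma$ for every $Y$.

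Rank $\hat Y$ first, in uniformly random order, followed by its complement in uniformly random order. Given $\hat Y$, a positional loss has expectation $|\hat Y\setminus Y|(\alpha_{\rm top}-\alpha_{\rm bot})$. A pair can be misordered only if $|\hat Y\setminus Y|\ge1$. This proves the upper bounds.

For the positional lower bound, take $\vp$ uniform and average (\ref{eq:decoder}) over all $Y$. Every ranking has mean loss $\frac{mn}k(\alpha_{\rm top}-\alpha_{\rm bot})$, and the deficit is $\gamma mn/k$. The rank loss is positional with $\alpha_q=-q/(mn)$, and the precision loss is positional with $\alpha_q=\ind(q\le j)/j$.

For the last row, take two sets that differ by one exchange, and let $\vp$ be the midpoint of their baselines. Both deficits equal $\gamma/2$, and every ranking errs on at least one of the sets. Hence $\kappa_0\gamma\ge1$.
\end{proof}

\begin{lemma}\label{lem:rankR}
For the rank loss, $\frac1{2\Gamma}\le\kappa_R\le\frac1\Gamma$ if $R\le R_*$, and $\kappa_R=\infty$ if $R>R_*$. If $k=2$ and $0<R<R_*$, then $\kappa_R=1/((1+\beta)\Gamma)$, where $\beta\in(0,1)$ solves $\KL(\vu^Y_{\beta\gamma}\|\vu^Y_\gamma)=R$.
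\end{lemma}

\begin{proof}
The lower bound is $\kappa_R\ge\kappa_0$. For the upper bound, sort the labels by $\vp$. A misordered pair has $\vp[l]\le\vp[r]$, and hence $(\vu[l]-\vp[l])_++(\vp[r]-\vu[r])_+\ge\gamma$. Summing over pairs bounds the loss by $D^Y(\vp)/\Gamma$. It remains to show that $I^Y(\vp)\ge R_*$ when such a pair exists. Let $\vc=\frac12\ln\frac{a+\gamma}a\,(\ve_r-\ve_l)$. For every $\vz$ with $D^Y(\vz)=0$, the variational formula for relative entropy gives
\[
\KL(\vp\|\vz)\ge\vc\cdot\vp-\ln\sum_j\vz[j]e^{\vc[j]}\ge-\ln\sum_j\vu[j]e^{\vc[j]}=R_* .
\]

Next let $Y$ and $Y'$ differ by one exchange, and let $\vp[j]$ be proportional to $(\vu_\gamma^Y[j]\,\vu_\gamma^{Y'}[j])^{1/2}$. Its relative entropy to either baseline is $R_*$. For $R>R_*$, (\ref{eq:decoder}) would require zero loss on both sets, which is impossible.

Finally let $k=2$, and write $\vp=(\frac{1+y\gamma}2,\frac{1-y\gamma}2)$. Let $q$ be the probability of ranking label $1$ first. Then (\ref{eq:decoder}) reads
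\[
q\le\kappa\Gamma(1+y)\ind(y\ge-\beta),\qquad 1-q\le\kappa\Gamma(1-y)\ind(y\le\beta).
\]
For $y>\beta$ we need $q=1$, and letting $y\downarrow\beta$ gives $\kappa\Gamma(1+\beta)\ge1$. Conversely, when $\kappa\Gamma(1+\beta)=1$, both constraints hold with $q$ equal to $(\beta+y)/(2\beta)$ clipped to $[0,1]$.
\end{proof}

\end{document}
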